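# Overshoot of the EM algorithm and an unbounded detectability gap in the standard stochastic block model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expectation–maximization (EM) algorithm with belief propagation (BP) has been predicted to reach the Kesten–Stigum threshold of the standard stochastic block model whenever its initial estimate lies in the detectable region. We disprove this for $q\ge7$ equally sized modules at large constant average degree. We consider parallel BP sweeps from independent random messages, with only the strength of the community structure to be learned. Normalize the signal-to-noise ratio so that the Kesten–Stigum threshold is $1$. At any fixed ratio below $1/s_*(q)\sim 2q/(27\log q)$ and sufficiently large degree, the algorithm converges with high probability to the uninformative fixed point. Here $s_*(q)<1$ is the spinodal point of the replica-symmetric Potts glass. The result holds for every fixed learning rate and iteration cutoff, and for every initial estimate whose own ratio exceeds $1+O(\log q/q)$, even if that estimate is the planted value. The proof controls the algorithm for all time.

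## I. Introduction

The stochastic block model (SBM) is the usual setting in which to ask how weak a modular structure can be before it is lost. For sparse graphs with $q$ equivalent modules, the relevant quantity is a signal-to-noise ratio $S$. Decelle *et al.* [1] predicted that BP with the planted parameters detects the modules above the Kesten–Stigum threshold $S=1$. Polynomial-time algorithms are now known to succeed for all $S>1$ [2,3]. In that region the strength of the structure can also be read from the nonbacktracking spectrum [2].

In practice, the parameters are often learned by alternating BP with the M-step of the EM algorithm. Kawamoto [4,5] asked what this learning costs. In his analysis, the M-step first pulls the estimate toward the uniform random graph, and stops when the spectral band of linearized BP has radius $|\lambda_{\rm b}|=1$. The modules are detected if the isolated eigenvalue then satisfies $|\lambda_{\rm iso}|>1$. With several edge types, this gives a threshold worse than the Kesten–Stigum threshold. For the standard SBM it gives no loss, provided that the initial estimate is in the detectable region [4, Sec. VII A]. The argument is heuristic, and it was tested for $q\le4$.

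In this study, we show that this analysis cannot be extended to many modules, because the M-step need not stop at $|\lambda_{\rm b}|=1$. For $q\ge7$ and large degree, the random initial messages grow into a polarized state that is unrelated to the planted modules. This state sustains itself even after the band has entered the unit disk. While it lasts, the M-step keeps weakening the estimate, down to $|\lambda_{\rm b}|^2\approx s_*(q)$ or below. We prove three consequences for parallel BP sweeps at sufficiently large constant degree.

1. From any initial estimate whose ratio is at least $\bar s(q)=1+O(\log q/q)$, the algorithm converges to the factorized (uninformative) state for fixed $S<1/s_*(q)$. The gap is thus at least of order $q/\log q$, although there is one edge type and one parameter to learn.
2. No learning rate or iteration cutoff reduces this gap. As the learning rate tends to zero and the degree grows, the final value of $|\lambda_{\rm b}|^2$ tends to exactly $s_*(q)$.
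3. With uniformly random initial messages and large $q$, no initial estimate reaches the Kesten–Stigum threshold. All of them fail for fixed $S<1/\log2\approx1.44$.

The sensitivity of EM to its initial estimate was observed numerically in Refs. [1,6], and a spin-glass phase of BP was studied in Ref. [7]. It is classical that the replica-symmetric equation of the Potts glass has a discontinuous transition for $q>6$ [8,9]. What we add is its effect on parameter learning, with a proof on the finite graph. The rigorous results closest to ours concern linearized BP and related spectral methods [2,3,10], or variational EM with a spectral initialization [11]. We know of no earlier proof that EM with BP fails above the Kesten–Stigum threshold of the standard SBM.

A tree calculation alone cannot give such a proof. It covers only a small multiple of $\log N$ sweeps, and during that time no signal appears at any value of $S$. We go beyond this horizon by combining the bounds of Ref. [2] with concentration of measure over the initial messages.

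Sections II and III define the model and the algorithm. Section IV locates the point where the M-step stops. Section V shows that the algorithm then remains in the factorized state. Section VI gives the phase diagram, and Sec. VII discusses the scope of the results. The appendices contain the supporting estimates.

## II. Standard SBM

Each of $N$ vertices receives an independent uniform label $\sigma_i\in\{1,\dots,q\}$. Given the labels, each pair is joined independently with probability $c_{\sigma_i\sigma_j}/N$, where

$$c_{\sigma\sigma'}=c\,[1+\theta(q\delta_{\sigma\sigma'}-1)],\qquad c>1,\qquad \theta\in I\equiv\Big(-\frac1{q-1},1\Big).$$

Thus $c$ is the average degree, and $\theta=\Delta c/(qc)$ in the notation of Ref. [4]. Both signs of $\theta$ are allowed. The signal-to-noise ratio is $S=c\theta^2$.

All parameters are fixed as $N\to\infty$, and "w.h.p." means with probability tending to one. The letter $C$ denotes constants independent of $N$. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^q$ and $\Pi$ for the projection onto vectors of zero sum. The nonbacktracking matrix acts on directed edges by $(Bv)^{i\to j}=\sum_{k\in\partial i\setminus j}v^{k\to i}$.

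## III. Statistical inference with the EM algorithm

We represent a BP message $\psi$ by $m=q\psi-\mathbf 1$. It lies in the simplex $\mathcal M=\{m:\sum_\sigma m_\sigma=0,\ m_\sigma\ge-1\}$, and the factorized state is $m=0$. Let $f(h)_\sigma=qe^{h_\sigma}/\sum_{\sigma'}e^{h_{\sigma'}}-1$. One sweep with the estimate $\hat\theta_t$ is

$$m^{i\to j}_{t+1}=f\Big(\sum_{k\in\partial i\setminus j}\log(1+\hat\theta_tm_t^{k\to i})-c\hat\theta_tb_t\Big),\qquad b_{t+1}=\frac1N\sum_im^i_{t+1}.\tag{1}$$

The logarithm is taken coordinatewise. The marginal $m^i_{t+1}$ is given by the same formula with the sum over all of $\partial i$. The term containing $b_t$ is the usual field due to nonedges, and $b_0=0$.

Put $\xi^{ij}=m^{i\to j}\cdot m^{j\to i}/q\in[-1,q-1]$. The M-step with learning rate $\eta_t$ is

$$\hat\theta_{t+1}=\hat\theta_t+\eta_t\big\langle g(\hat\theta_t,\xi^{ij}_{t+1})\big\rangle_E,\qquad g(a,\xi)=\frac{(1-a)(1+(q-1)a)}{q-1}\,\frac{\xi}{1+a\xi},\tag{2}$$

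where $\langle\cdot\rangle_E$ is the average over edges. These are the updates of Ref. [4] under the substitution $\hat x=[1+(q-1)\hat\theta]/q$. The average degree and the module proportions are held at their true values.

An **implementation** consists of three choices, none depending on $N$.

- An initial estimate $\hat\theta_0\in I\setminus\{0\}$.
- A deterministic sequence $\eta_t\in[0,1]$ with $\sum_t\eta_t=\infty$. Setting $\eta_t=0$ between M-steps gives any iteration cutoff for the E-step.
- A law $\nu\ne\delta_0$ on $\mathcal M$, from which the initial messages are drawn independently of each other and of the labels and graph. It must be invariant under permutations of the modules and satisfy a Poincaré inequality.

The uniform law on $\mathcal M$, which we call *uniformly random messages*, qualifies because $\mathcal M$ is convex. So does any scaled-down copy of it.

We say that the algorithm **fails** if there is $\gamma>0$ such that, w.h.p., all messages and marginals converge to the factorized state as $t\to\infty$ and

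$$\sup_{t\ge1}\mathcal O_t\le N^{-\gamma},\qquad \mathcal O_t\equiv\max_\sigma\Big|\frac1N\sum_{i:\sigma_i=\sigma}m_t^i\Big|.$$

This strengthens the criterion of Ref. [4], which asks only that the factorized state be stable.

We use two elementary properties of Eq. (1), for an estimate $a$ in a compact interval $J\subset I$. First, $f$ has bounded derivatives of every order, and $\log(1+am)$ is smooth on $J\times\mathcal M$. The update is therefore Lipschitz in $b$ and in each input, with a constant independent of the degree. Second,

$$\Big|f\Big(\sum_{k=1}^d\log(1+am_k)\Big)-a\sum_{k=1}^dm_k\Big|\le C^d\sum_{k\ne l}|m_k||m_l|.\tag{3}$$

To see this, expand $\prod_k(1+am_{k,\sigma})$. The linear terms sum to zero over $\sigma$, every higher term contains two distinct inputs, and the normalization is at least $C^{-d}$. In particular, a single nonzero input $m$ gives the output $am$ exactly.

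## IV. Transient dynamics of the M-step

### A. Recursion on the tree

Let $X_0\sim\nu$ and $a_0=\hat\theta_0$, and define

$$X_{t+1}\overset{d}{=}f\Big(\sum_{k=1}^D\log(1+a_tX_t^{(k)})\Big),\qquad a_{t+1}=a_t+\eta_t\,\mathbb E\,g\big(a_t,X_{t+1}\cdot X'_{t+1}/q\big).\tag{4}$$

Here $D$ is Poisson with mean $c$, and all copies are independent. Section V shows that Eq. (4) describes the early sweeps on the graph. The planted parameter $\theta$ does not appear in it. Set

$$s_t=ca_t^2,\qquad Q_t=\frac{\mathbb E|X_t|^2}{q(q-1)}\in[0,1].$$

Then $s_t$ is the quantity $|\lambda_{\rm b}|^2$ of Ref. [4], and $Q_t$ measures polarization. Permutation invariance gives $\mathbb EX_t=0$ and $\mathbb EX_tX_t^\top=qQ_t\Pi$. For uniformly random messages, $Q_0=1/(q+1)$.

**Lemma 1.** *We have $a_{t+1}=a_t(1-\eta_tR_t)$, where $0\le R_t<1$ and $R_t\le qQ_{t+1}^2$. Hence $a_t$ converges to a limit $a_\infty$, and $s_t$ decreases to $s_\infty=ca_\infty^2$. Moreover, $\liminf_tQ_t=0$, and*

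$$\frac1{\sqrt{s_{t+1}}}+\frac{q^2}{\sqrt c}\le\frac1{1-Q_{t+1}^2}\Big(\frac1{\sqrt{s_t}}+\frac{q^2}{\sqrt c}\Big).\tag{5}$$

*Proof.* Write $a=a_t$, $Q=Q_{t+1}<1$ and $\xi=X_{t+1}\cdot X'_{t+1}/q$. Then $\mathbb E\xi=0$ and $\mathbb E\xi^2=(q-1)Q^2$. Let $u_-\le u_+$ be the two numbers $1-a$ and $1+(q-1)a$, so that $u_-\le1+a\xi\le u_+\le q$. Using $\mathbb E\xi=0$, we find

$$R_t=\frac{u_-u_+}{q-1}\,\mathbb E\frac{\xi^2}{1+a\xi},\qquad 1-R_t=\frac1{q-1}\,\mathbb E\frac{(1+\xi)(q-1-\xi)}{1+a\xi}.$$

Therefore $u_-Q^2\le R_t\le u_+Q^2$ and $1-R_t\ge(1-Q^2)/u_+$. Since $u_+^2\le1+q^2|a|$,

$$\frac1{|a_{t+1}|}\le\frac1{|a|}\Big(1+\frac{R_t}{1-R_t}\Big)\le\frac1{|a|}+\Big(\frac1{|a|}+q^2\Big)\frac{Q^2}{1-Q^2},$$

which is Eq. (5).

If $a_\infty\ne0$, then $\sum_t\eta_tR_t<\infty$. Since $u_-$ is bounded below along the trajectory and $\sum_t\eta_t=\infty$, we get $\liminf Q_t=0$. If $a_\infty=0$, Eq. (4) gives $Q_t\to0$ directly. ∎

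### B. Spinodal point

Let $Z$ be a standard Gaussian vector in $\mathbb R^q$, and define

$$\Phi(y)=\frac{\mathbb E|f(\sqrt{qy}\,Z)|^2}{q(q-1)},\qquad s_*=s_*(q)=\inf_{y>0}\frac y{\Phi(y)}.\tag{6}$$

The equation $Q=\Phi(sQ)$ is the replica-symmetric equation of the Potts glass. It has no positive solution for $s<s_*$. The next two lemmas are proved in Appendix A.

**Lemma 2.**

1. *$\Phi$ is increasing and Lipschitz, and $\Phi(y)\ge y/(1+y)^2$.*
2. *$\Phi(y)=y+\frac{q-6}2y^2+O(y^3)$ as $y\to0$. For $q\ge7$, we have $s_*<1$, and the infimum in Eq. (6) is attained at some $y_*\in(0,s_*)$. We put $Q_*=\Phi(y_*)=y_*/s_*$.*
3. *As $q\to\infty$, $s_*\sim27\log q/(2q)$ and $Q_*\to1/3$.*
4. *As $q\to\infty$, $\Phi(y)/y\ge1/\log2-o(1)$ uniformly for $(\log2)/q\le y\le y_*$.*

**Lemma 3.** *For $\epsilon'>0$ and $c\ge c_0(q,\epsilon')$, every implementation satisfies, at every $t$,*

$$Q_{t+1}\ge(1-\epsilon')\,\Phi\big(\min\{s_t,16\}\,Q_t\big).$$

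*If $s_t\le16$, then also $Q_{t+1}\le(1+\epsilon')\Phi(s_tQ_t)$.*

The errors in Lemma 3 are multiplicative. This is why the required degree will not depend on the amplitude of the initial messages.

### C. Overshoot

**Theorem 1.** *For each $q\ge7$ there is a constant $\bar s(q)>1$, with $\bar s(q)=1+O(\log q/q)$, such that the following hold for $\epsilon\in(0,1)$ and $c\ge c_0(q,\epsilon)$.*

*(a) Every implementation with $s_0\ge\bar s(q)$ has $s_\infty\le s_*+\epsilon$.*

*(b) If in addition $\eta_t\le\epsilon^2/(20q)$ for all $t$, then $s_\infty\ge s_*-\epsilon$.*

*(c) If $q\ge q_0(\epsilon)$ and the initial messages are uniformly random, then $s_\infty\le\log2+\epsilon$ for every initial estimate.*

*Proof.* We first prove a common form of (a) and (c). Suppose that $A\in(s_*,16]$ and $\omega>1$ satisfy

$$\Phi(AQ)\ge\omega^2Q\qquad\text{whenever }Q_0\le Q\le y_*/A.\tag{7}$$

Define

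$$\bar Q=\min\Big\{Q_*,\frac{4y_*}{A(1-Q_*^2)^2}\Big\},\qquad P=(1-\bar Q^2)\prod_{j\ge0}\Big(1-\frac{y_*^2}{A^2\omega^{2j}}\Big)>0.$$

We claim that $s_0\ge\omega A/P^2$ implies $s_\infty\le s_*+\epsilon$, once $c$ is large in terms of $q,\epsilon,A,\omega$.

We may assume $s_*+\epsilon\le A$. Suppose that $s_\infty>s_*+\epsilon$, and put $\tilde s_t=\min\{s_t,A\}\ge s_*+\epsilon$. Apply Lemma 3 with $\epsilon'$ so small that $(1-\epsilon')(s_*+\epsilon)\ge s_*$ and $(1-\epsilon')\omega\ge1$.

*Polarization sustains itself.* If $\tilde s_tQ_t\ge y_*$, then $Q_{t+1}\ge(1-\epsilon')Q_*$, and so $\tilde s_{t+1}Q_{t+1}\ge y_*$. This would continue forever, contradicting $\liminf Q_t=0$. Hence

$$\tilde s_tQ_t<y_*\quad\text{and}\quad Q_t<Q_*\qquad\text{for all }t.\tag{8}$$

*Polarization grows geometrically.* Let $\tau\ge1$ be the first time with $s_\tau<A$. For $t<\tau$, Eqs. (7) and (8) and Lemma 3 give $Q_{t+1}\ge\omega Q_t$, by induction. Since $Q_0>0$, the time $\tau$ is finite, and

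$$Q_t\le(y_*/A)\,\omega^{-(\tau-1-t)}\qquad(t<\tau).$$

*The M-step is too slow to stop this growth.* For large $c$, Eq. (5) at time $\tau-1$ gives $s_\tau\ge A(1-Q_*^2)^2/4$. By Eq. (8), $Q_\tau\le\bar Q$. Iterating Eq. (5) from time $0$ now yields

$$\frac1{\sqrt A}<\frac1{\sqrt{s_\tau}}\le\frac1P\Big(\frac1{\sqrt{s_0}}+\frac{q^2}{\sqrt c}\Big)\le\frac1{\sqrt{\omega A}}+\frac{q^2}{P\sqrt c}.$$

This is false for large $c$, which proves the claim.

For (a), take $\omega=1+y_*$ and $A=\omega^4$. Lemma 2(1) gives Eq. (7) for every $Q_0$. Set $\bar s(q)=\omega^5/P^2$. By Lemma 2(3), $P=1-O(y_*)$ and $y_*=O(\log q/q)$.

For (c), take $A=\log2+\epsilon/2$. Fix $\omega>1$ with $\omega^2<A/\log2$ and $\omega A<\log2+\epsilon$. For large $q$, Lemma 2(4) gives Eq. (7), and $P\to1$. So either $s_0<\log2+\epsilon$, or the claim applies. Both cases give (c).

For (b), let $\eta=\epsilon^2/(20q)$. Suppose that $s_t$ first falls below $s_*-\epsilon/2$ at time $\tau'$; otherwise there is nothing to prove. Use $\Phi(y)\le y/s_*$ and Lemma 3 with $\epsilon'=\epsilon/4$. They give $Q_{t+1}\le(1-\epsilon/4)Q_t$ for $t\ge\tau'$. Thus

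$$\sum_{t\ge\tau'-1}\eta_tR_t\le\eta+4q\eta/\epsilon\le\epsilon/4,$$

and $s_\infty\ge(s_*-\epsilon/2)(1-\epsilon/2)\ge s_*-\epsilon$. ∎

## V. Detectability threshold

At the estimate $a_\infty$, the quantities of Ref. [4] are $|\lambda_{\rm b}|^2=s_\infty$ and $|\lambda_{\rm iso}|^2=Ss_\infty$. We now show that the nonlinear algorithm on the finite graph fails if both are below one. This part does not need a large degree.

**Theorem 2.** *Let $q\ge2$, $c>1$ and $\theta\in I$. If an implementation has $s_\infty<1$ and $Ss_\infty<1$, then the algorithm fails. Moreover, w.h.p. $\hat\theta_t$ converges as $t\to\infty$, and its limit is $a_\infty+o(1)$.*

The state of BP is $z=(m,b)$, with norms

$$\|z\|^2=\sum_e|m^e|^2+N|b|^2,\qquad\|z\|_\infty=\max\big\{|b|,\max_e|m^e|\big\},$$

where $e$ runs over directed edges. W.h.p. there are $(c+o(1))N$ directed edges, and all degrees are at most $\log N$. We fix a compact interval $J\subset I$ whose interior contains $0$ and $a_0$.

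### A. End of the transient regime

The following lemma is proved in Appendix B.

**Lemma 4.** *Suppose that $s_\infty<1$. There is $\kappa_1>0$ such that, for every $\kappa_0\in(0,\kappa_1)$ and every sufficiently small $\gamma>0$, the following hold w.h.p., with $t_i=\lfloor\kappa_i\log N\rfloor$.*

1. *For $1\le t\le t_1$, $|\hat\theta_t-a_t|\le N^{-1/4}$ and $\mathcal O_t\le2N^{-1/4}$.*
2. *For $t_0\le t\le t_1$, $\|z_t\|_\infty\le N^{-\gamma}$.*

### B. Linearization

Let $F_a$ denote the sweep (1) with estimate $a$. Its derivative at the factorized state is $a\mathcal L$, where

$$\mathcal L(m,b)=\big(Bm-cb\mathbf 1,\ N^{-1}\mathbf 1^\top m-cb\big)$$

acts separately on each module coordinate. Let $\mathcal L_+$ be the same operator with both minus signs replaced by plus signs. Put $\mu=\max\{\sqrt c,c|\theta|\}$. The field $b$ cancels the leading eigenvalue of $B$, in the following quantitative form (Appendix C).

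**Lemma 5.**

1. *For small $\kappa>0$, w.h.p. $\|\mathcal L_+^k\|\le C^k\log^3N$ for all $k\le\kappa\log N$, with $C$ independent of $\kappa$.*
2. *For every $\mu'>\mu$ and $\zeta>0$, w.h.p. $\|\mathcal L^k\|\le N^\zeta(\mu')^k$ for all $k\ge0$.*

### C. Stability of the factorized state

Lemma 5 controls the Euclidean norm, whereas the linearization requires every individual message to be small. A perturbation that is small everywhere could later focus on a few edges. We show that this does not happen for random initial messages.

*Proof of Theorem 2.* The hypotheses say that $|a_\infty|\mu<1$. Choose $\bar a>|a_\infty|$, $\mu'>\mu$ and $\rho$ such that $\rho_1\equiv\bar a\mu'<\rho<1$. The interval $J'=J\cap[-\bar a,\bar a]$ is a neighborhood of $a_\infty$.

Take $\kappa_1$ from Lemma 4, then a small $\kappa_0$, and then a small $\gamma\le\kappa_0$. Put $\delta=N^{-\gamma}$ and $M=N^{\gamma/4}$. In Steps 1–3, we fix a graph satisfying the degree bounds and Lemma 5 with $\zeta=\gamma/4$.

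*Step 1: a modified sweep that contracts.* Let $K=\{z:\|z\|_\infty\le\delta\}$, and let $p_K$ be the nearest-point projection onto $K$. It is 1-Lipschitz and commutes with permutations of the modules. Write $\mathcal N_a=F_a-a\mathcal L$, and define

$$\bar F_a(z)=a\mathcal Lz+\mathcal N_a(p_Kz).$$

Then $\bar F_a=F_a$ on $K$, and $\bar F_a(0)=0$.

On $K$, each argument of $f$ in Eq. (1) has norm $O(\delta\log N)$. Each block of the Jacobian of $\mathcal N_a$ is therefore bounded by $C\delta\log N$ times the corresponding entry of $\mathcal L_+$. Hence $\mathcal N_a\circ p_K$ has Lipschitz constant at most $\delta\log^5N$.

Call a sequence $\alpha=(\alpha_t)$ *allowed* if $\alpha_t\in J$ for $t<t_0$ and $\alpha_t\in J'$ for $t\ge t_0$. Let $z_t(\alpha)$ evolve by $F_{\alpha_t}$ for $t<t_0$, and by $\bar F_{\alpha_t}$ afterwards. Let $D_t$ be the distance between two such trajectories with the same $\alpha$. For $t\ge t_0$,

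$$D_t\le M\rho_1^{t-t_0}D_{t_0}+M\delta\log^5N\sum_{u=t_0}^{t-1}\rho_1^{t-1-u}D_u.$$

Since $M\delta\log^5N\to0$, induction gives

$$D_t\le2M\rho^{t-t_0}D_{t_0}.\tag{9}$$

*Step 2: concentration.* Before time $t_0$, one sweep increases the vector of differences by at most the nonnegative matrix $C\mathcal L_+$. Lemma 5(1) gives $D_{t_0}\le N^{C\kappa_0}D_0$, with $C$ independent of $\kappa_0$. For $t\ge t_1$, the state $z_t(\alpha)$ is thus a Lipschitz function of the initial messages, with constant

$$2M\rho^{t_1-t_0}N^{C\kappa_0}\le\delta^2.$$

The last inequality holds when $\kappa_0$ is small compared with $\kappa_1$, and it fixes our choice of $\kappa_0$.

Every scalar coordinate of $z_t(\alpha)$ has mean exactly zero. Indeed, each message, and also $b$, has zero sum and a permutation-invariant law. A Poincaré inequality passes to product measures with the same constant, and it implies exponential concentration of Lipschitz functions [12]. Consequently,

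$$\mathbb P\big(\|z_t(\alpha)\|_\infty>\delta/2\big)\le CN\exp(-N^\gamma/C)\qquad(t\ge t_1).\tag{10}$$

*Step 3: all sequences at once.* Let $T=\lceil\log^2N\rceil$. Apply Eq. (9) against the zero trajectory, using $\|z_{t_0}\|\le C\sqrt N$. This shows that $\|z_t(\alpha)\|\le N$ always, and that $z_t(\alpha)\in K$ for $t\ge T$.

On such states, one step is $N$-Lipschitz in the state and $N^2$-Lipschitz in the parameter. Rounding $\alpha_0,\dots,\alpha_{T-1}$ to a grid of mesh $N^{-3T}$ therefore changes $z_t(\alpha)$ by less than $\delta/2$ for $t\le T$. There are $\exp(O(\log^5N))$ grid sequences. By Eq. (10) and a union bound, w.h.p.

$$z_t(\alpha)\in K\quad\text{for every allowed }\alpha\text{ and every }t\ge t_1.\tag{11}$$

*Step 4: the actual run.* Work on the events of Lemma 4 and Eq. (11). We show by induction that $z_t\in K$ and $\hat\theta_t\in J'$ for all $t\ge t_0$. This holds at $t_0$, where $\hat\theta_{t_0}=a_\infty+o(1)$.

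Suppose that it holds up to time $t$. Through time $t+1$, the actual states coincide with $z(\alpha)$ for the allowed sequence $\alpha=(\hat\theta_0,\dots,\hat\theta_t,0,0,\dots)$. Hence $z_{t+1}\in K$, by Lemma 4(2) or Eq. (11). Also, Eq. (9) gives

$$\|z_u\|\le CM\delta\sqrt N\,\rho^{u-t_0}\qquad(t_0\le u\le t+1).\tag{12}$$

Since $|g(a,\xi)|\le C|\xi|$ on $J$, Eq. (2) gives $|\hat\theta_u-\hat\theta_{u-1}|\le C\|z_u\|^2/N$. The total movement of the estimate after $t_0$ is at most $CM^2\delta^2=o(1)$, uniformly in $t$. Thus $\hat\theta_{t+1}\in J'$, which closes the induction.

Equation (12) now shows that $z_t\to0$ and that $\hat\theta_t$ converges to $a_\infty+o(1)$. After time $t_0$, every marginal has norm $O(\delta\log N)$. Together with Lemma 4(1), this bounds $\mathcal O_t$ at all times. ∎

## VI. Detectability phase diagram

Combining Theorems 1 and 2, with $\epsilon$ small, gives our main result.

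**Theorem 3.**

*(a) Let $q\ge7$, $S_1<1/s_*(q)$ and $c\ge c_0(q,S_1)$. For every planted parameter with $S\le S_1$, every implementation with $c\hat\theta_0^2\ge\bar s(q)$ fails. Here*

$$\frac1{s_*(q)}>1,\qquad\frac1{s_*(q)}\sim\frac{2q}{27\log q},\qquad\bar s(q)=1+O\Big(\frac{\log q}q\Big).$$

*(b) Let $S_1<1/\log2$, $q\ge q_0(S_1)$ and $c\ge c_0(q,S_1)$. For $S\le S_1$, every implementation with uniformly random messages fails, whatever its initial estimate.*

For $q\ge7$, fixed $S$, sufficiently large degree and $c\hat\theta_0^2\ge\bar s(q)$, we obtain the following diagram.

| Range of $S$ | Prediction of Ref. [4] | EM algorithm |
|---|---|---|
| $S<1$ | undetectable | fails |
| $1<S<1/s_*$ | detectable | fails, although efficient detection is possible [3] |
| $S>1/s_*$ | detectable | with slow learning, $\lvert\lambda_{\rm iso}\rvert>1$ at the estimate $a_\infty$ |

The last row follows from Theorem 1(b). By the eigenvalue criterion of Ref. [4], $1/s_*$ is therefore the best threshold that tuning can give from these initial estimates, and slow learning approaches it. We do not prove that the algorithm recovers the modules in that row.

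For large $q$, the interval $\bar s(q)\le S<1/s_*(q)$ is nonempty. On it, Theorem 3(a) applies with $\hat\theta_0=\theta$. The algorithm is then given the correct parameter, abandons it, and ends with an estimate below the Kesten–Stigum threshold.

At large degree, the information-theoretic threshold is of order $\log q/q$ [13]. Our lower bound for the EM threshold has the order of its reciprocal.

## VII. Summary and discussion

We have shown that, at large constant degree, the EM algorithm can miss the Kesten–Stigum threshold of the standard SBM by a factor of order $q/\log q$. Theorem 2 supports one part of the picture in Ref. [4]: if both eigenvalue conditions indicate stability at the end of the transient, the algorithm fails. Theorem 1 shows that the end of the transient cannot in general be found from the spectral band. For $q\ge7$, large degree and slow learning, it is set by a spinodal point, which linearization does not see.

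The results have three limitations.

- They concern parallel, undamped sweeps, with known module proportions and a deterministic schedule of M-steps. Sequential updates and the learning of a full affinity matrix are not covered.
- The degree in Theorems 1 and 3 is constant, but it must be large in terms of $q$. We have not estimated how large.
- Failure means convergence to the factorized state, with a negligible overlap $\mathcal O_t$ throughout. Rescaling the vanishing deviations, or taking their largest coordinates in exact arithmetic, amounts to a power iteration with $\mathcal L$. That is a spectral method, and it may reveal the modules when $S>1$.

Our bounds do not cover runs that start with both very small messages and an estimate just below the Kesten–Stigum threshold. For many modules, this suggests a different initialization from the strong initial structure favored in Ref. [4].

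## Appendix A: The Gaussian limit

### Proof of Lemma 2

Put $v=qy$ and $h=\sqrt vZ$, and let $\Lambda(u)=\log(q^{-1}\sum_\sigma e^{uh_\sigma})$. Then

$$1+(q-1)\Phi(y)=\mathbb E\,e^{\Lambda(2)-2\Lambda(1)}.\tag{A1}$$

(1) By convexity, $\Lambda(2u)-2\Lambda(u)$ increases for $u\ge0$, so $\Phi$ increases. It is Lipschitz because $|f|^2$ has bounded second derivatives. Gaussian integration by parts gives

$$\mathbb E[f(h)\cdot\Pi Z]=\sqrt v\,(q-1)(1-\Phi).$$

The Cauchy–Schwarz inequality then gives $\Phi\ge y(1-\Phi)^2$. If $\Phi\le y/(1+y)$, this yields $\Phi\ge y/(1+y)^2$. Otherwise that bound is immediate.

(2) Let $k_j$ be the cumulants of the empirical distribution of $h_1,\dots,h_q$. Then

$$\Lambda(2)-2\Lambda(1)=k_2+k_3+\tfrac7{12}k_4+\cdots.$$

Since $k_2$ is $y$ times a $\chi^2_{q-1}$ variable,

$$\mathbb Ek_2=(q-1)y,\qquad\mathbb Ek_2^2=(q^2-1)y^2,$$

$$\mathbb Ek_4=3(q-1)^2y^2-3\,\mathbb Ek_2^2=-6(q-1)y^2.$$

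Odd terms in $h$ have mean zero, and the sixth derivatives of $|f|^2$ are bounded. Substitution in Eq. (A1) gives the expansion. The ratio $y/\Phi(y)$ tends to $1$ at zero and to infinity at infinity. For $q\ge7$ it is below $1$ near zero, so its minimum is attained and is below $1$.

(3) Write $v=2\beta^2\log q$. For the random energy model, the expected sum of squared Gibbs weights tends to $(1-1/\beta)_+$ [14, Chap. 5]. In our notation, $\Phi\to(1-1/\beta)_+$. By monotonicity, the convergence is uniform on $1/4\le\beta\le3$. There, the function $(1-1/\beta)_+/\beta^2$ has its unique maximum $4/27$ at $\beta=3/2$.

For $\beta\ge3$, we have $\Phi/\beta^2\le1/9$. For $\beta\le1/4$, Jensen's inequality gives $1+f(h)_1\le e^{(\Pi h)_1}$. Hence $(q-1)\Phi\le e^{2v}-1\le2vq^{1/4}$, and $\Phi/\beta^2\to0$ uniformly. Both assertions follow.

(4) For $v\le\frac15\log q$, the empirical means of $e^{2h_\sigma}$ and $e^{h_\sigma}$ have relative variance at most $q^{-1/5}$. Equation (A1) gives $1+(q-1)\Phi\ge(1-o(1))e^v$. We then use $(e^v-1)/v\ge1/\log2$ for $v\ge\log2$. For $\frac15\log q\le v\le qy_*=O(\log q)$, monotonicity gives $(q-1)\Phi\ge q^{1/5}/2$, which is more than enough. ∎

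### Proof of Lemma 3

Drop the index $t$, and write $Q'=Q_{t+1}$. Constants in this proof do not depend on $c$ or on the implementation. Let $U=\Pi\log(1+aX)$ and $H=\sum_{k\le D}U^{(k)}$, so that the output is $f(H)$. By symmetry, $\mathbb EU=0$.

*Large $s$.* The variable $Y=H_1-H_2$ is symmetric and compound Poisson, with jumps distributed as $V=U_1-U_2$. Put $W=c\,\mathbb E\min\{1,V^2\}$. We have $|V|\ge|a||X_1-X_2|/q$, and the right side is at most one. Hence $W\ge2sQ/q$.

The concentration inequality for infinitely divisible laws [15, Chap. III] states that

$$\sup_x\mathbb P(|Y-x|\le1)\le C/\sqrt W.$$

As $W\to\infty$, all gaps between the coordinates of $H$ therefore diverge in probability, and $Q'\to1$. Choose $W_0(q)$ so that $W\ge W_0$ implies $Q'\ge\Phi(16)$.

Suppose instead that $W<W_0$. The characteristic function of $Y$ is $e^{-\Psi(u)}$, with $\Psi(u)=c\,\mathbb E(1-\cos uV)$. On $[0,1]$ we have $\Psi\le2W$, and $\int_0^1\Psi\ge W/7$. Thus

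$$2\,\mathbb E\min\{1,Y^2\}\ge\int_0^1(1-e^{-\Psi(u)})\,du\ge e^{-2W_0}W/7.$$

Since $|f(H)|^2\ge\min\{1,Y^2\}/8$, we get $Q'\ge sQ/C$. As $\Phi$ is Lipschitz and vanishes at zero, there is $s'(q)\ge16$ such that $s\ge s'$ implies $Q'\ge\Phi(16Q)$ in both cases.

*Bounded $s$.* If $s\le s'$, then $|a|\le\sqrt{s'/c}$. As $c\to\infty$, we have $|U|=(1+o(1))|a||X|$ uniformly. By symmetry, the covariance of $H$ is $qy'\Pi$, with $y'=(1+o(1))sQ$.

Interpolate between the compound Poisson process and the Brownian motion with the same covariance. Their generators agree to second order, so

$$|Q'-\Phi(y')|\le C\,c\,\mathbb E|U|^3\le C|a|y'.$$

Lemma 2(1) turns this into $Q'=(1+o(1))\Phi(sQ)$, uniformly. ∎

## Appendix B: The transient regime on the graph

Let $r=\lfloor\kappa\log N\rfloor$ with $\kappa$ small. Constants $C$, and the constants in $N^{O(\kappa)}$, do not depend on $\kappa$.

### 1. Local structure

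W.h.p., every ball of radius $k\le r+3$ has at most $c^k\log^2N$ vertices and contains at most one cycle [2, Sec. 9]. In such a ball, at most two nonbacktracking walks of a given length join two given vertices. For $k\le r+1$, the row and column sums of $B^k$, and hence $\|B^k\|$, are therefore at most $c^k\log^3N$.

Explore the graph to a given depth from one or two given roots. Fix a possible resulting forest with $n\le N^{1/3}$ vertices, of which $n'$ lie above the last level. Its probability has the following factors.

- Averaging over labels contributes $c/N$ for each edge of the forest.
- Each outside vertex avoids the $n'$ explored vertices with probability $1-cn'/N+O(n^2/N^2)$, whatever their labels.
- The missing pairs inside the forest contribute $1+O(n^2/N)$.

Counting embeddings gives

$$\mathbb P(\text{forest})=\big(1+O(n^2/N)\big)\,\mathbb P_{\rm GW}(\text{forest}),\tag{B1}$$

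where $\mathbb P_{\rm GW}$ is the law of independent Poisson Galton–Watson trees of mean $c$. The same holds after deleting one fixed vertex.

To depth $r+3$, the total variation error is thus $N^{-1+O(\kappa)}$. Let $\phi(i)$ be a function of the exploration from $i$ and its initial messages, bounded by $N^{O(\kappa)}$. Chebyshev's inequality gives

$$\Big|\frac1N\sum_i\phi(i)-\mathbb E_{\rm GW}\phi\Big|\le N^{-1/3}\tag{B2}$$

with probability $1-O(N^{-1/5})$. This also applies to polynomials in the walk counts. Truncating them at the ball sizes above has no effect on the graph w.h.p. It has a negligible effect on the tree, whose normalized generation sizes have uniformly exponential tails.

Put $w_k=N^{-1}\mathbf 1^\top B^k\mathbf 1$ and $d_k=B^k\mathbf 1-cB^{k-1}\mathbf 1$. The generation sizes of the tree satisfy $\mathbb EZ_k=c^k$ and $\mathbb E(Z_k-cZ_{k-1})^2=c^k$. Hence w.h.p., for $k\le r+1$,

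$$w_k=c^{k+1}+O(N^{-1/3}),\qquad\|d_k\|\le Cc^{k/2}\sqrt N,\qquad\|B^k\mathbf 1\|\le Cc^k\sqrt N.\tag{B3}$$

The third bound follows from the second by summation.

### 2. Moments on the tree

Suppose that $s_\infty<1$, and fix $\varrho\in(\sqrt{s_\infty},1)$. For even $p$, let $n_p(t)$ be the $L^p$ norm of one coordinate of $X_t$. We claim that

$$n_p(t)\le C_p\varrho^t.\tag{B4}$$

By independence and Eq. (3), the nonlinear part of Eq. (4) has $L^p$ norm at most $C_pn_p(t)^2$. A coordinate of the linear part has $j$th cumulant $ca_t^j\,\mathbb EX_{t,1}^j$, which vanishes for $j=1$. Its $p$th moment is thus at most $c|a_t|^pn_p(t)^p+C_pn_{p-2}(t)^p$, where we set $n_0=0$. Since $c^{1/p}|a_t|\le\sqrt{s_t}$,

$$n_p(t+1)\le\big(\sqrt{s_t}+C_pn_p(t)\big)n_p(t)+C_pn_{p-2}(t).$$

Messages are bounded, so Lemma 1 gives $\liminf_t n_p(t)=0$. Assume Eq. (B4) for $p-2$, and start from a late time at which $n_p$ is small. Then $n_p$ stays small, and the bracket stays below a constant smaller than $\varrho$. This proves Eq. (B4) by induction on $p$.

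### 3. Proof of Lemma 4

Take $\kappa=\kappa_1$. Let $\tilde m_t$ be the messages obtained from the same initial data by using $a_t$ in place of $\hat\theta_t$ and $0$ in place of $b_t$.

*Comparison.* Put $\Delta_t^e=|m_t^e-\tilde m_t^e|$ and $\Gamma_t=|b_t|+|\hat\theta_t-a_t|$. While the estimates stay in $J$, we have entrywise

$$\Delta_{t+1}\le C\big[B\Delta_t+\Gamma_t(\mathbf 1+B\mathbf 1)\big]\le\sum_{u\le t}C^{t+1-u}\,\Gamma_u\,B^{t-u}(\mathbf 1+B\mathbf 1).\tag{B5}$$

The error in the marginal at $i$ is at most $C[\sum_{k\in\partial i}\Delta_t^{k\to i}+\Gamma_t(1+|\partial i|)]$.

By Eq. (B2), the average of $\tilde m^i_{t+1}$ is $O(N^{-1/3})$. The edge average of $g(a_t,\tilde\xi^{ij}_{t+1})$ is within $O(N^{-1/3})$ of the expectation in Eq. (4), because the two sides of an edge in a Poisson tree are independent. Averaging Eq. (B5) and using Eq. (B3), we get

$$\Gamma_{t+1}\le CN^{-1/3}+\sum_{u\le t}C^{t+1-u}\Gamma_u,\qquad\text{so}\qquad\Gamma_t\le(2C)^tN^{-1/3}.$$

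For small $\kappa_1$, the estimates do stay in $J$. By the row-sum bound on $B^k$, the quantity $\Gamma_t$ and all errors in messages and marginals are at most $N^{-1/4}$ for $t\le t_1$.

*Overlap.* Condition on the graph and the labels. Each $\tilde m_t^i$ has mean zero, and it shares initial messages with at most $N^{O(\kappa_1)}$ other marginals. Chebyshev's inequality and a union bound over $t\le t_1$ bound the overlap of $\tilde m_t$ by $N^{-1/4}$. This proves part 1.

*Edges that see a tree.* Call $(i\to j,t)$ *regular* if its computation tree, together with $j$, has no repeated vertex. In that case, $\tilde m_t^{i\to j}$ is the root value of the depth-$t$ exploration from $i$ in the graph without $j$. By Eqs. (B1) and (B4), the probability that this exploration is a tree with at most $N^{1/3}$ vertices and root value of norm above $\varrho^{t/2}$ is at most $C_p\varrho^{pt/2}$. Choose $p$ large and take a union bound over $i,j,t$. W.h.p., all regular messages with $t_0/2\le t\le t_1$ have norm at most $\varrho^{t_0/4}$.

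*Edges that see a cycle.* Let $t_0\le t\le t_1$, and suppose that $(i\to j,t)$ is not regular. The ball of radius $t+1$ around $j$ then has exactly one cycle. Call a directed edge in this ball *exposed* if it lies on the cycle or points away from it. Nodes of the computation tree that are not exposed are regular. Each exposed node has at most one exposed input, except for at most one node, where the message leaves the cycle and there are two.

Unroll the computation for $\lfloor t/2\rfloor$ levels. At an exposed node, the regular inputs change the output by at most $C\varrho^{t_0/4}\log N$. A single exposed input is multiplied by a factor of modulus at most $|a_0|<1$, by Eq. (3). The one branching node costs a constant factor. Therefore

$$|\tilde m_t^{i\to j}|\le C|a_0|^{t_0/2}+C\varrho^{t_0/4}\log N.$$

This is polynomially small in $N$. Together with the comparison, it proves part 2. ∎

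## Appendix C: Powers of the linearized sweep

We prove Lemma 5. Let $\ell=\lfloor\kappa\log N\rfloor$. For small $\kappa$, Propositions 19 and 20 of Ref. [2] give w.h.p. unit vectors $\varphi_1,\dots,\varphi_q$ with the following properties.

- $\varphi_1$ is proportional to $(B^\top)^\ell\mathbf 1$, and $\|B^\ell\varphi_1\|=O(c^\ell)$.
- $\|B^\ell\varphi_k\|\le\mu^\ell(\log N)^{O(1)}$ for $k\ge2$.
- $|\varphi_j\cdot\varphi_k|\le c^{-\ell}$ for $j\ne k$.
- $\|B^\ell v\|\le c^{\ell/2}(\log N)^{O(1)}\|v\|$ whenever $v$ is orthogonal to all $\varphi_k$.

These are the vectors $\check\varphi_k$ of that paper, whose convention for $B$ differs from ours by reversal of edges. If $v\perp\varphi_1$, then the coefficient of $\varphi_1$ in the projection of $v$ onto their span is $O(c^{-\ell})\|v\|$. Hence

$$\mathbf 1^\top B^\ell v=0\quad\Longrightarrow\quad\|B^\ell v\|\le\mu^\ell(\log N)^{O(1)}\|v\|.\tag{C1}$$

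It suffices to treat one module coordinate. Let $\|(m,b)\|\le\sqrt N$. Write $(m_k,b_k)=\mathcal L^k(m,b)$ and $\chi_k=N^{-1}\mathbf 1^\top B^km$. Then

$$m_k=B^km-c\sum_{j<k}b_jB^{k-1-j}\mathbf 1,\qquad b_{k+1}=\chi_k-c\sum_{j<k}b_jw_{k-1-j}-cb_k.\tag{C2}$$

Reversal of edges maps $B^k\mathbf 1$ to $(B^\top)^k\mathbf 1$. Equation (B3) therefore gives

$$|\chi_k|\le Cc^k,\qquad|\chi_k-c\chi_{k-1}|\le Cc^{k/2}.$$

Taking absolute values in Eq. (C2) gives $|b_k|\le C^k$ and $\|m_k\|\le C^k\sqrt N\log^3N$. The same calculation applies to $\mathcal L_+$, which proves part 1.

Next, substitute the estimate for $w_k$ in Eq. (C2). For small $\kappa$,

$$\sum_{j\le k+1}c^{k+1-j}b_j=\chi_k+O(N^{-1/4})\qquad(0\le k\le\ell).\tag{C3}$$

Subtracting $c$ times the preceding equation gives $b_{k+1}=\chi_k-c\chi_{k-1}+O(N^{-1/4})$. Thus $|b_j|\le Cc^{j/2}$ for $j\le\ell+1$.

For $k\le\ell$, Eq. (B3) also gives

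$$\big\|B^k\mathbf 1-c^{k-\ell}B^\ell\mathbf 1\big\|=\Big\|\sum_{i=k+1}^\ell c^{k-i}d_i\Big\|\le Cc^{k/2}\sqrt N.$$

With $x=\sum_{j<\ell}c^{-j}b_j=O(1)$, Eq. (C2) becomes

$$\|m_\ell-B^\ell(m-x\mathbf 1)\|\le C\ell c^{\ell/2}\sqrt N.$$

Put $x'=\chi_\ell/w_\ell$. By Eq. (C3), $|x-x'|\le Cc^{-\ell/2}$, so the last bound also holds with $x'$ in place of $x$. By construction, $\mathbf 1^\top B^\ell(m-x'\mathbf 1)=0$. Equation (C1) now gives

$$\|\mathcal L^\ell\|\le\mu^\ell(\log N)^{O(1)}\le(\mu')^\ell$$

for large $N$. Write any $k$ as a multiple of $\ell$ plus a remainder, and apply part 1 to the remainder. This gives $\|\mathcal L^k\|\le N^{O(\kappa)}(\mu')^k$. Taking $\kappa$ small proves part 2. ∎

## References

[1] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová, Phys. Rev. E **84**, 066106 (2011).

[2] C. Bordenave, M. Lelarge, and L. Massoulié, Ann. Probab. **46**, 1 (2018). Numbering follows arXiv:1501.06087.

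[3] E. Abbe and C. Sandon, Commun. Pure Appl. Math. **71**, 1334 (2018).

[4] T. Kawamoto, *Algorithmic detectability threshold of the stochastic block model*, arXiv:1710.08841.

[5] T. Kawamoto, *Algorithmic infeasibility of community detection in higher-order networks*, arXiv:1710.08816.

[6] P. Zhang, F. Krzakala, J. Reichardt, and L. Zdeborová, J. Stat. Mech., P12021 (2012).

[7] P. Zhang and C. Moore, Proc. Natl. Acad. Sci. USA **111**, 18144 (2014).

[8] D. Elderfield and D. Sherrington, J. Phys. C **16**, L497 (1983).

[9] D. J. Gross, I. Kanter, and H. Sompolinsky, Phys. Rev. Lett. **55**, 304 (1985).

[10] S. Liu, S. Mohanty, and P. Raghavendra, *On statistical inference when fixed points of belief propagation are unstable*, arXiv:2101.10882.

[11] B. Liu, J. Wang, and M.-C. Yue, *Optimal community recovery by spectrally initialized variational EM in general stochastic block models*, arXiv:2610.04376.

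[12] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001), Chaps. 3 and 5.

[13] J. Banks, C. Moore, J. Neeman, and P. Netrapalli, *Information-theoretic thresholds for community detection in sparse networks*, in Proceedings of COLT (2016).

[14] M. Mézard and A. Montanari, *Information, Physics, and Computation* (Oxford University Press, 2009).

[15] V. V. Petrov, *Sums of Independent Random Variables* (Springer, 1975).
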